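\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{ax}[theorem]{Property}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\score}{\mathrm{sc}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Computational Impossibility Theorem for Consistent Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
K{\l}opotek showed that an optimal $k$-means partition stays optimal when part of a cluster is contracted towards its own gravity center. This invariance has been proposed as a substitute for Kleinberg's consistency axiom and as a test for real algorithms. We prove that no efficient and accurate deterministic algorithm based on distances can pass the test, unless $\mathrm{P}=\mathrm{NP}$. For each $k\ge2$, \emph{every} distance-based, order-invariant clustering function that satisfies the axiom and approximates $k$-means within $n^{1-\varepsilon}$ is NP-hard to compute. The exponent is optimal: for $k=2$ we construct such a function with ratio $O(n)$ that runs in polynomial time in any dimension. Without the axiom, ratio $1+\varepsilon$ is attainable.
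\end{abstract}

\section{Introduction}

This paper determines the computational price of making a clustering algorithm invariant under the clustering preserving transformation of \cite{K22}. Kleinberg's axioms \cite{Kleinberg} cannot be satisfied at all. The repaired axioms can be satisfied, but we show that every reasonably accurate way of satisfying them is intractable.

The result bears on both proposed uses of the transformation.
\begin{itemize}
\item In testing, one checks whether an algorithm returns the same partition on transformed data. Unless $\mathrm{P}=\mathrm{NP}$, a whole class of algorithms must fail this check on some inputs, however well they approximate the optimum.
\item In obfuscation, sensitive records are replaced by averages of small groups (microaggregation \cite{DM}). The same algorithms must sometimes change their answer, even if every group lies inside one of their own clusters.
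\end{itemize}
On the theoretical side, our lower bound applies to all functions that satisfy the axioms. They need not optimize anything, and they need not be continuous.

A dataset is a sequence $X=(x_1,\dots,x_n)$ of points, not necessarily distinct, in a Euclidean space of arbitrary dimension. Subsets of $X$ are understood as sets of indices. We write $v(S)=\sum_{i\in S}x_i$ for the sum of $S$ and $\mu(S)=v(S)/|S|$ for its gravity center. The $k$-means cost of a partition $\Gamma$ is
\begin{equation}\label{eq:Q}
Q(\Gamma)=\sum_{C\in\Gamma}\sum_{i\in C}\|x_i-\mu(C)\|^2
=\sum_{C\in\Gamma}\frac1{|C|}\sum_{\{i,j\}\subseteq C}\|x_i-x_j\|^2 .
\end{equation}
Its minimum over partitions into $k$ non-empty clusters is denoted by $\OPT$. We have $Q(\Gamma)=Q(\{X\})-E(\Gamma)$, where
$$E(\Gamma)=\sum_{C\in\Gamma}|C|\,\|\mu(C)-\mu(X)\|^2 .$$

A \emph{$k$-clustering function} $f$ assigns a partition into $k$ non-empty clusters to every dataset with $n\ge k$ points. It has \emph{ratio} $\rho(n)$ if always $Q(f(X))\le\rho(n)\OPT$. It is defined on all real data, and computing it means computing it on rational data. For a permutation $\pi$, let $\pi X$ be the dataset in which $x_i$ has index $\pi(i)$.

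\begin{ax}[Invariance]\label{ax:inv}
(a) $f(X)$ depends only on the matrix of distances $\|x_i-x_j\|$.
(b) If no other partition into $k$ clusters has the same cost as $f(X)$, then $f(\pi X)=\pi f(X)$ for every permutation $\pi$.
\end{ax}

Part (a) is built into Kleinberg's framework. Part (b) says that the order of the input serves only to break ties. Some exception for ties is unavoidable on symmetric data.

Kleinberg's consistency axiom asks that the output survive any decrease of distances within clusters and any increase of distances between them. As $k$-means violates it, the following replacement was developed in \cite{KK22} and \cite{K22}.

\begin{definition}[\cite{K22}]
The \emph{centric set transform} of $P\subseteq X$ by a factor $\lambda\in[0,1]$ replaces each $x_i$, $i\in P$, by $\mu(P)+\lambda(x_i-\mu(P))$.
\end{definition}

We say that $P$ is \emph{contracted}, and for $\lambda=0$ that it is \emph{merged}. The endpoint $\lambda=0$ appears in \cite{K22} as a step of the proof. We include it in the definition, and our arguments use it.

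\begin{theorem}[\cite{K22}]\label{thm:source}
A partition that minimizes $Q$ still minimizes $Q$ after a subset of one of its clusters is contracted.
\end{theorem}

\begin{ax}[$\Gamma^{++}$-consistency]\label{ax:cons}
If $X'$ arises from $X$ by contracting a subset of a cluster of $f(X)$, then $f(X')=f(X)$.
\end{ax}

We call $f$ \emph{admissible} if it has Properties \ref{ax:inv} and \ref{ax:cons}. Exact $k$-means, with ties broken by a fixed order on partitions, is admissible (see Lemma \ref{lem:convex}), but it is NP-hard. We ask how well an admissible function can do in polynomial time. For $k=2$ the answer is a ratio of $n^{1-o(1)}$, and for larger $k$ it is no better.

Section \ref{sec:related} reviews earlier work. The lower bound is stated and proved in Section \ref{sec:hard}, and the matching algorithm in Section \ref{sec:alg}. Section \ref{sec:examples} gives examples showing the role of the hypotheses, and Section \ref{sec:final} lists what remains open.

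\section{Related Work}\label{sec:related}

Kleinberg \cite{Kleinberg} proved that scale-invariance, richness and consistency are contradictory. Ben-David and Ackerman \cite{BA} avoid the contradiction by axiomatizing quality measures. Zadeh and Ben-David \cite{ZB} fix the number of clusters and characterize single linkage. Cohen-Addad et al.\ \cite{CKM} require consistency only when the appropriate number of clusters is unchanged, and Kuroda et al.\ \cite{KDGT} pass to hierarchies. These works ask whether a system of axioms can be satisfied, and by which functions.

Closest to ours are the papers on centric consistency. K{\l}opotek and K{\l}opotek \cite{KK22} prove Theorem \ref{thm:source} for contractions of whole clusters, and for subsets when $k=2$. They also obtain a consistent method by repeated bisection, an idea that we reuse in Section \ref{sec:alg}. The general case is due to K{\l}opotek \cite{K22}. These results concern exact optima.

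Exact $k$-means is NP-hard already for $k=2$ \cite{ADHP}; see \cite{Maj} for hardness under more general objectives. For fixed $k$, however, it is easy to approximate. By the sampling lemma of Inaba et al.\ \cite{IKI}, trying as centers all $k$-tuples of averages of $\lceil1/\varepsilon\rceil$ data points gives ratio $1+\varepsilon$ in polynomial time. This is compatible with Property \ref{ax:inv}. The hardness proved below is therefore caused by Property \ref{ax:cons}.

Axioms are known to force intractability in other fields. Bartholdi et al.\ \cite{BTT} showed this for voting rules, and Papadimitriou et al.\ \cite{PSS} for truthful approximation mechanisms. Those papers suggested the form of our question. Both rely on a characterization of all rules satisfying the axioms, whereas our reduction works without one. We know of no earlier theorem of this kind for clustering.

\section{A Computational Impossibility Theorem}\label{sec:hard}

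\begin{theorem}\label{thm:main}
Fix $k\ge2$ and $\varepsilon>0$. Every admissible $k$-clustering function with ratio $O(n^{1-\varepsilon})$ is NP-hard to compute, under polynomial-time Turing reductions. Under the Exponential Time Hypothesis, no admissible $k$-clustering function with ratio $O(n/\log^{33}n)$ is computable in polynomial time.
\end{theorem}

The ratio enters only through two weak requirements that mention no cost function: extremely well separated groups are recovered, and a few outliers do not cause two large groups to be confused.

\begin{definition}
Two non-empty subsets $G_1,G_2$ of an $n$-point dataset are \emph{$K$-separated} if the least distance $D$ between them is positive and both have diameter at most $KD/n$. A $2$-clustering function is \emph{$K$-reliable on $n$ points} if the following hold for all such $G_1,G_2$.
\begin{itemize}
\item[(R1)] If $X=G_1\cup G_2$, then $f(X)=\{G_1,G_2\}$.
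\item[(R2)] If $|G_1|,|G_2|\ge n/5$, there are at most $K$ other points, and $X$ has diameter at most $KD$, then one cluster of $f(X)$ contains more than half of $G_1$ and the other contains more than half of $G_2$.
\end{itemize}
\end{definition}

\begin{theorem}\label{thm:reliable}
Let $L$ exceed a suitable absolute constant, and let $n\ge L^8$. Given a graph on $L$ vertices, one can construct in time $n^{O(1)}$ at most $n$ rational datasets of $n$ points with the following property. If $f$ is an admissible $2$-clustering function that is $L^8$-reliable on $n$ points, then a maximum cut of the graph can be read off from the values of $f$ on these datasets. The assumptions on $f$ are needed only for datasets of diameter at most $n$.
\end{theorem}

Each dataset consists of two large groups and one pair of points for each vertex. If $f$ splits every pair, a symmetry argument shows that it has found a maximum cut. The difficulty is that $f$ may have arbitrary preferences about cluster sizes and need not split the pairs. We therefore slide the pairs from one group to the other, and show that $f$ cannot switch sides without splitting all of them on the way.

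In this section, asymptotic notation refers to $L\to\infty$, uniformly in $n\ge L^8$ and in $f$.

\subsection{The datasets}

\paragraph{Encoding the graph.}
Put $\eta=L^2$, and define vectors $y_1,\dots,y_L$ as follows. Each edge has a coordinate, equal to $1$ at one endpoint, $-1$ at the other and $0$ elsewhere. Vertex $i$ also has one private coordinate equal to $\eta$, and $L-1-\deg(i)$ private coordinates equal to $1$. All $y_i$ have the same length, and
\begin{align}
\Big\|\sum_i\sigma_iy_i\Big\|^2&=\eta^2\sum_i\sigma_i^2+O(L^2) &&\text{for }\sigma\in[-1,1]^L,\label{eq:y}\\
\Big\|\sum_i\sigma_iy_i\Big\|^2&=\mathrm{const}+4\,\mathrm{cut}(\sigma)&&\text{for }\sigma\in\{-1,1\}^L.\label{eq:cut}
\end{align}

\paragraph{The axis.}
We add one more coordinate, called \emph{axial}. Let
$$\ell(m)=\frac{3n}{16}-\frac{(m-n/2)^2}{n}.$$
For each integer $c$ with $n/4+L^7\le c\le 3n/4-L^7$, the tangent to $\ell$ at $c$ has slope $t_c=1-2c/n$ and equals
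$$\ell_c(m)=\ell(c)+t_c(m-c)=\ell(m)+\frac{(m-c)^2}{n}.$$
With the axial coordinate written first, the dataset $X_c$ consists of
\begin{itemize}
\item a set $U$ of $c-L$ copies of $\big(\ell_c(c-L)/(c-L),\,0\big)$,
\item a set $I$ made of $L$ \emph{pairs} $(t_c,y_i)$, $(t_c,-y_i)$,
\item a set $V$ of $n-c-L$ copies of $\big(-\ell_c(c+L)/(n-c-L),\,0\big)$.
\end{itemize}
The points sum to zero.

Let $U\subseteq S\subseteq U\cup I$ and $m=|S|$, so that $|m-c|\le L$. Call a pair \emph{full}, \emph{split} or \emph{empty} in $S$ if two, one or none of its points lie in $S$. The axial coordinate of $v(S)$ is $\ell_c(m)\in[n/9,n/4]$. By \eqref{eq:y},
\begin{equation}\label{eq:norm}
\|v(S)\|^2=\ell(m)^2+\eta^2\cdot\#\{\text{pairs split in }S\}+O(L^2).
\end{equation}
The leading term does not depend on $c$, which is the reason for using tangents to a single curve.

Write $\mu_0$ for the axial coordinate of a gravity center. Then
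\begin{align*}
\mu_0(S)-t_c&=\frac{\ell_c(0)}{m}=\frac{(c-n/4)(c+n/4)}{nm},\\
t_c-\mu_0(X_c\setminus S)&=\frac{\ell_c(n)}{n-m}=\frac{(3n/4-c)(5n/4-c)}{n(n-m)}.
\end{align*}
With $u=c/n-1/4$ and $u'=3/4-c/n$, this gives
\begin{equation}\label{eq:gap}
\begin{gathered}
\mu_0(S)-t_c\in[u,2u],\qquad t_c-\mu_0(X_c\setminus S)\in[u',2u'],\\
u+u'=1/2,\qquad u,u'\ge L^7/n .
\end{gathered}
\end{equation}
The non-axial parts of these two gravity centers have length $O(L^3/n)$.

\paragraph{Removing ties.}
The coordinates have a common denominator of at most $4n^3$. Hence the costs of two bipartitions are equal or differ by at least $n^{-10}$. Let $\delta=2^{-n}$, and number the two-element sets of indices. For the $p$-th set $\{i,j\}$, append a coordinate equal to $\delta^p$ at $x_i$, $-\delta^p$ at $x_j$ and $0$ elsewhere.

This coordinate adds $2\delta^{2p}$ to $Q(\{A,B\})$ if $i,j$ are in the same cluster, and $(2-1/|A|-1/|B|)\delta^{2p}$ otherwise. So the difference between the costs of two distinct bipartitions is a non-zero polynomial in $\delta^2$. Its non-zero coefficients have absolute value at least $n^{-10}$, and all but the constant one have absolute value at most $2$. The lowest non-zero term dominates, so all bipartitions now have different costs.

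From now on $X_c$ denotes the perturbed dataset. Its description has polynomial length, its diameter is $O(L^2)$, and its points still sum to zero. Each point has moved by at most $2\delta$, orthogonally to the old coordinates. Thus \eqref{eq:norm} and \eqref{eq:gap} remain valid.

\subsection{The output on one dataset}

Let $f$ be as in Theorem \ref{thm:reliable}, and put $K=L^8$. Contractions do not increase the diameter, so every dataset below has diameter at most $n$.

\begin{lemma}\label{lem:anchor}
$f(X_c)=\{A,B\}$ with $U\subseteq A$ and $V\subseteq B$.
\end{lemma}

\begin{proof}
The sets $U,V$ have diameter at most $4\delta$ and distance at least $1/2$. By (R2) we can name the clusters so that $|A\cap U|,|B\cap V|>n/10$. Merge $A\setminus V$ and merge $B\setminus U$. The output remains $\{A,B\}$.

Since $I$ has $2L$ points, each of length $O(L^2)$, the merged sets lie within $O(L^3/n)$ of the original positions of $U$ and $V$, respectively. Hence
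$$G_1=(A\setminus V)\cup(B\cap U)\quad\text{and}\quad G_2=(B\setminus U)\cup(A\cap V)$$
have diameter $O(L^3/n)$ and distance at least $1/4$. By (R1), $A=G_1$ and $B=G_2$. Therefore $B\cap U=A\cap V=\emptyset$.
\end{proof}

The words full, split and empty will refer to the cluster $A$ unless another set is named. We write $v=v(A)$.

\begin{lemma}\label{lem:ends}
For the smallest $c$ no pair is empty. For the largest $c$ no pair is full.
\end{lemma}

\begin{proof}
For the smallest $c$ we have $u=O(L^7/n)$. Suppose that a pair is empty. Merge this pair, merge $A$, and merge the rest of $B$. By \eqref{eq:gap}, the pair is now within $O(L^7/n)$ of $A$, and the rest of $B$ is at distance at least $1/4$ from both. By (R1) the pair is clustered with $A$, contradicting Property \ref{ax:cons}. The other case is symmetric.
\end{proof}

\begin{lemma}\label{lem:swap}
There are no sets $P\subseteq A\cap I$ and $P'\subseteq B\cap I$ of equal size whose sums $p=v(P)$ and $q=v(P')$ satisfy, before the perturbation,
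$$\|p\|=\|q\|\ge\eta\qquad\text{and}\qquad\|v-p+q\|^2\ge\|v\|^2+1 .$$
\end{lemma}

\begin{proof}
Suppose that such sets exist, with common size $s\le L$. From here on $p,q,v$ are the perturbed sums. We contract the data until $P$ and $P'$ become indistinguishable.

Contract $A$ by the factor $1-\alpha$ and $B$ by the factor $1-\beta$, where $\alpha,\beta\in[0,1/2]$. The sum $v$ is unchanged, and the sums of $P,P'$ become
$$p(\alpha)=(1-\alpha)p+\alpha s\mu(A),\qquad q(\beta)=(1-\beta)q+\beta s\mu(B).$$
Since $\|s\mu(A)\|=O(L)=o(\|p\|)$, the derivative of $\|p(\alpha)\|$ is $-(1+o(1))\|p\|$. The same holds for $q$. Put $r_0=\min(\|p\|,\|q\|)$. For each $r\in[3r_0/4,r_0]$ there are thus unique $\alpha,\beta$, continuous in $r$, with $\|p(\alpha)\|=\|q(\beta)\|=r$. Define
$$h(r)=\|v-p(\alpha)+q(\beta)\|^2-\|v\|^2
=2\ip{v}{q(\beta)-p(\alpha)}+\|q(\beta)-p(\alpha)\|^2 .$$

At $r=r_0$ we have $\alpha,\beta=O(n\delta)$, so $h(r_0)\ge1-o(1)>0$. At $r=3r_0/4$ we have $\alpha,\beta=1/4+o(1)$. By \eqref{eq:gap}, the axial coordinate of $q(\beta)-p(\alpha)$ is then at most $-s(\alpha u+\beta u')\le-1/10$. The axial coordinate of $v$ is at least $n/9$, while $p(\alpha)$, $q(\beta)$ and the non-axial part of $v$ have length $O(\eta\sqrt L)$. Hence $h(3r_0/4)\le-n/45+O(L^5)<0$.

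Choose $r$ with $h(r)=0$, and write $\bar p=p(\alpha)$, $\bar q=q(\beta)$. Merge each of $A\setminus P$, $P$, $P'$ and $B\setminus P'$, and call the result $Y$. These four sets have sums $v-\bar p$, $\bar p$, $\bar q$ and $-v-\bar q$. The equations $\|\bar p\|=\|\bar q\|$ and $h(r)=0$ give
$$\ip{v-\bar p}{\bar q-\bar p}=0,\qquad\ip{-v-\bar q}{\bar q-\bar p}=0 .$$
So $P$ and $P'$ are equidistant from $A\setminus P$, and also from $B\setminus P'$. Let $\pi$ exchange $P$ with $P'$ and fix all other indices. Then $\pi Y$ and $Y$ have the same distance matrix, so $f(\pi Y)=f(Y)=\{A,B\}$.

On the other hand, $X_c$ has no ties, so $f(\pi X_c)=\{\pi A,\pi B\}$ by Property \ref{ax:inv}(b). The dataset $\pi Y$ arises from $\pi X_c$ by contractions inside these clusters, so $f(\pi Y)=\{\pi A,\pi B\}$. This partition separates $P$ from $U$, and $\{A,B\}$ does not. We have a contradiction.
\end{proof}

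\begin{lemma}\label{lem:cut}
The partition $f(X_c)$ never has both a full and an empty pair. If all pairs are split, with $(t_c,\sigma_iy_i)\in A$, then $\sigma$ is a maximum cut.
\end{lemma}

\begin{proof}
Given a full and an empty pair, let $P$ and $P'$ consist of one point from each. Exchanging them creates two more split pairs. By \eqref{eq:y} it increases $\|v\|^2$ by $2\eta^2-O(L^2)$, contrary to Lemma \ref{lem:swap}.

Now let all pairs be split, and suppose that $\sigma^*$ is a larger cut than $\sigma$. Let $P$ consist of the points $(t_c,\sigma_iy_i)$ with $\sigma_i\ne\sigma_i^*$, and let $P'$ consist of their partners. The unperturbed sums have the form $(st_c,y)$ and $(st_c,-y)$ with $\|y\|\ge\eta$. By \eqref{eq:cut} the exchange increases $\|v\|^2$ by at least $4$, again contrary to Lemma \ref{lem:swap}.
\end{proof}

\subsection{The outputs on consecutive datasets}

We use the Poincar\'e--Miranda theorem \cite{Kulpa}: two continuous functions on a rectangle have a common zero if the first has opposite signs on the left and right sides and the second has opposite signs on the top and bottom sides.

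\begin{lemma}\label{lem:step}
It is impossible that $f(X_c)$ has a full pair and $f(X_{c+1})$ has an empty pair.
\end{lemma}

\begin{proof}
Suppose that $f(X_{c+1})=\{A,B\}$ has $j\ge1$ empty pairs and $f(X_c)=\{A',B'\}$ has $j'\ge1$ full pairs. All other pairs are split, by Lemma \ref{lem:cut}. So
$$m=|A|=c+1-j,\qquad m'=|A'|=c+j',\qquad s=m'-m=j+j'-1\ge1 .$$
Let $v$ be the sum of $A$ in $X_{c+1}$, and $v'$ the sum of $A'$ in $X_c$. We contract both datasets to the same triangle, with conflicting outputs.

\emph{Contracting $X_{c+1}$.} Form $P\subseteq B\cap I$ by taking one point of each empty pair and $j'-1$ further points. Take the further points from split pairs as long as possible, and then from empty pairs. Then $|P|=s$, and $P$ contains $b=\max(0,s-L)$ entire pairs and $s-2b$ unpaired points. Exactly $L-j'+1$ pairs are split in $A\cup P$. Since $b\le j-1$, some empty pair has exactly one point in $P$.

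Contract that pair by $\lambda\in[1/2,1]$, and then contract $B$ by $1-\beta$, where $\beta\in[0,L^{-2}]$. The sum $v$ does not change. Let $q=q(\lambda,\beta)$ be the new sum of $P$, so that
$$q(\lambda,\beta)=(1-\beta)\,q(\lambda,0)+\beta s\mu(B).$$
The first contraction multiplies the coefficient of one vector $y_i$ by $\lambda$, both in $q$ and in $v+q$. The vector $q$ and the non-axial part of $v+q$ have length $O(\eta\sqrt L)$. The second contraction changes their squared lengths by $O(\beta L\eta^2)=o(\eta^2)$. By \eqref{eq:gap}, it lowers the axial coordinate of $v+q$ from $\ell_{c+1}(m')\ge n/9$ by an amount between $\beta L^7/n$ and $o(1)$.

Using \eqref{eq:y}, and \eqref{eq:norm} for $A\cup P$ and for $A'$, we obtain
\begin{align*}
\|q\|^2-\eta^2(s-2b-\tfrac12)&=(\lambda^2-\tfrac12)\eta^2+o(\eta^2),\\
\|v+q\|^2-\|v'\|^2&=\lambda^2\eta^2-\Delta(\beta)+o(\eta^2),
\end{align*}
where $\Delta(0)=0$ and $\Delta(\beta)\ge\beta L^7/5$. The first expression is negative for $\lambda=1/2$ and positive for $\lambda=1$. The second is positive for $\beta=0$ and negative for $\beta=L^{-2}$, because $\eta^2=L^4$. Hence for some $\lambda,\beta$,
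\begin{equation}\label{eq:t1}
\|q\|^2=\eta^2(s-2b-\tfrac12),\qquad\|v+q\|=\|v'\| .
\end{equation}
Merge $A$, $P$ and $B\setminus P$, and call the result $Y$.

\emph{Contracting $X_c$.} Form $P'\subseteq A'\cap I$ from one point of each full pair and $j-1$ further points, again using split pairs first. It has $s$ points and contains $b\le j'-1$ entire pairs. The set $A'\setminus P'$ has size $m$, and $L-j+1$ pairs are split in it. Contract by $\lambda$ a full pair that has exactly one point in $P'$, and then contract $A'$ by $1-\beta$. Let $q'$ be the new sum of $P'$.

The second contraction raises the axial coordinate of $q'$ by at least $\beta L^7/n$, and so lowers that of $v'-q'$. The two estimates above therefore hold with $q'$, $v'-q'$, $v$ in place of $q$, $v+q$, $v'$. For a suitable new choice of $\lambda,\beta$,
\begin{equation}\label{eq:t2}
\|q'\|^2=\eta^2(s-2b-\tfrac12),\qquad\|v'-q'\|=\|v\| .
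\end{equation}
Merge $A'\setminus P'$, $P'$ and $B'$, and call the result $Y'$.

\emph{The conflict.} Both $Y$ and $Y'$ consist of three blocks of coinciding points, of sizes $m$, $s$ and $n-m'$. The block sums are
$$(v,\;q,\;-v-q)\qquad\text{and}\qquad(v'-q',\;q',\;-v').$$
Each triple sums to zero, and corresponding vectors have equal lengths by \eqref{eq:t1} and \eqref{eq:t2}. So the triples have the same Gram matrix. If $\pi$ maps the blocks of $Y'$ to the corresponding blocks of $Y$, then $\pi Y'$ and $Y$ have the same distance matrix.

By Property \ref{ax:cons}, $f(Y)$ joins the middle block to the third. As $X_c$ has no ties, $f(\pi Y')=f(\pi X_c)=\{\pi A',\pi B'\}$, which joins the middle block to the first. This contradicts Property \ref{ax:inv}(a).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:reliable}]
Suppose that every $f(X_c)$ has a full or an empty pair. By Lemma \ref{lem:ends}, the first has a full pair and the last has none. Take the largest $c$ with a full pair. Then $f(X_{c+1})$ has an empty pair, contrary to Lemma \ref{lem:step}. So some $f(X_c)$ splits all pairs, and by Lemma \ref{lem:cut} every such output displays a maximum cut.
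\end{proof}

\subsection{From approximation to reliability}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $f$ be admissible with ratio $\rho(n)=o(n)$, and let $n$ be large. We first reduce to two clusters. Given a dataset $X$ of $n$ points and diameter at most $n$, form $X^+$ by adding $k-2$ points $\mu(X)+n^3e_i$, where the $e_i$ are new orthonormal directions. A $k$-partition in which the new points are singletons costs at most $n^3$, and any other costs at least $n^6/2$. So $f(X^+)$ consists of these singletons and a bipartition $g(X)$ of $X$.

The function $g$ has ratio at most $\rho(n+k-2)$. The distances in $X$ determine those in $X^+$, contractions preserve $\mu(X)$, and $f(X^+)$ ties with another partition only if $g(X)$ does. Hence $g$ is admissible on datasets of diameter at most $n$.

Next we show that $g$ is $K$-reliable if $K>40$ and $\rho(n+k-2)\le n/K^4$. In the situation of (R1), $\OPT\le K^2D^2/n$, so $Q(g(X))\le D^2/K^2$. A cluster meeting both groups would cost at least $D^2/2$. Thus $g(X)=\{G_1,G_2\}$.

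In the situation of (R2), $\OPT\le2K^3D^2$, so $Q(g(X))\le2nD^2/K$. Removing points from a cluster cannot increase its cost. So by \eqref{eq:Q}, a non-empty set of $i$ points of $G_1$ and $j$ points of $G_2$ in one cluster forces a cost of at least $ijD^2/(i+j)\ge\min(i,j)D^2/2$. Hence $\min(i,j)\le4n/K<n/10$ for each cluster, and (R2) follows.

We may assume $\varepsilon\le1$. Given a graph on $L$ vertices, take $K=L^8$ and $n=L^{\lceil33/\varepsilon\rceil}$. If $\rho(n)=O(n^{1-\varepsilon})$, then $\rho(n+k-2)\le n/L^{32}$ for large $L$. Theorem \ref{thm:reliable} is then a polynomial-time reduction from Max-Cut, which is NP-hard \cite{GJS}.

If $\rho(n)=O(n/\log^{33}n)$, take $n=2^{\lceil L^{0.98}\rceil}$ instead. A polynomial-time algorithm for $f$ would then solve Max-Cut in time $2^{o(L)}$, which the Exponential Time Hypothesis excludes \cite{IPZ}.
\end{proof}

\section{A Matching Polynomial-Time Function}\label{sec:alg}

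\begin{theorem}\label{thm:alg}
For each fixed $k\ge2$ there is an admissible, scale-invariant $k$-clustering function computable in deterministic polynomial time, with the dimension part of the input. Its ratio is at most $577n$ for $k=2$, and at most $144n^3$ for every $k$.
\end{theorem}

The function maximizes a convex score, which makes it consistent. The maximum must be found exactly, over exponentially many partitions. We choose the score so that few points can lie near an optimal boundary, and use this to locate the boundary by repeated halving.

\subsection{Convex scores}

Let $\mathcal H$ be a finite set on which permutations of the indices act, and let each $H\in\mathcal H$ determine a partition $\Gamma_H$. Let $\Phi_X(H)$ be a vector of real scores. Score vectors are compared lexicographically.

\begin{lemma}\label{lem:convex}
Suppose that $\Phi_{\pi X}(\pi H)=\Phi_X(H)$. Suppose also that each entry of $\Phi_X(H)$ is convex in $X$ and depends on $X$ only through the gravity centers of the clusters of $\Gamma_H$. Let $f(X)=\Gamma_H$, where $H$ is the first maximizer of $\Phi_X$ in a fixed order on $\mathcal H$. Then $f$ has Property \ref{ax:cons}.
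\end{lemma}

\begin{proof}
Let $X'$ arise by contracting a subset $P$ of a cluster of $\Gamma_H$. Then $\Phi_{X'}(H)=\Phi_X(H)$. Merging $P$ amounts to averaging over all permutations of $P$. So $X'$ is a convex combination $\sum_\pi c_\pi\,\pi X$ in which the identity has positive weight. For every $H'$,
$$\Phi_{X'}(H')\le\sum_\pi c_\pi\Phi_X(\pi^{-1}H')\le\Phi_X(H),$$
where the first inequality is entrywise and the second is lexicographic. Equality throughout forces $\Phi_X(H')=\Phi_X(H)$. Thus $H$ is still a maximizer, and no new maximizer has appeared.
\end{proof}

The score $E$ gives back Theorem \ref{thm:source}. We use a different one. Let
$$w(x)=x\Big(1-\frac13\sqrt{x/n}\Big),\qquad
\score(S,C)=\frac{|S|\,\|\mu(S)-\mu(C)\|}{w(|S|)}\quad(\emptyset\ne S\subsetneq C\subseteq X).$$

Fix a set $C$ whose points do not all coincide, and translate so that $\mu(C)=0$. Let $r=\max_{i\in C}\|x_i\|$ and $R=\max_S\score(S,C)$. Since $2x/3\le w(x)\le x$ on $[0,n]$, we have $r\le R\le3r/2$. For a maximizer $S$, put
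$$m=|S|,\quad\theta=\frac{v(S)}{\|v(S)\|},\quad\varphi=\sqrt{m/n},\quad\tau=w'(m)=1-\frac\varphi2,\quad\kappa=\frac{\varphi}{12m}.$$

\begin{lemma}\label{lem:margin}
Scale so that $R=1$, and number the points of $C$ so that the values $p_i=\ip{x_i}{\theta}$ are non-increasing. Then $S=\{1,\dots,m\}$, and for $1\le j\le m$,
$$p_i\ge\tau+j\kappa\quad\text{if }i\le m-j+1,\qquad p_i\le\tau-j\kappa\quad\text{if }i\ge m+j .$$
Moreover $\|x_i-\theta\|^2\le2(1-p_i)$ for all $i\in C$. In particular $\|x_i-\theta\|^2\le\varphi$ for $i\in S$.
\end{lemma}

\begin{proof}
Every $T\subseteq C$ satisfies $\sum_{i\in T}p_i\le\|v(T)\|\le w(|T|)$, with equality for $T=S$. So $S$ carries the $m$ largest values. Comparing it with the first $m-j$ points, and with the first $m+j$ points if there are that many, we get
$$p_{m-j+1}\ge\frac{w(m)-w(m-j)}{j},\qquad p_{m+j}\le\frac{w(m+j)-w(m)}{j}.$$
On $(0,2m]$ we have $-w''(x)=1/(4\sqrt{xn})\ge2\kappa$. This gives the stated bounds, and in particular $p_m>p_{m+1}$. The last claims follow from $\|x_i\|\le1$.
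\end{proof}

\subsection{Exact maximization}

The next lemma is a standard low-rank enumeration, in the spirit of \cite{FK}.

\begin{lemma}\label{lem:cover}
Fix $\gamma>0$. Given at most $N$ vectors of length at most $D$, one can compute in polynomial time a list such that every subset sum is within $\gamma ND$ of a listed vector. The length of the list is bounded in terms of $\gamma$ alone.
\end{lemma}

\begin{proof}
Let $h=\lceil9/\gamma^2\rceil$. The matrix with these columns has squared Frobenius norm at most $ND^2$, so its singular values after the first $h$ are at most $D\sqrt{N/h}$. A subset sum is the image of a vector of length at most $\sqrt N$. It is therefore within $ND/\sqrt h\le\gamma ND/3$ of its projection on the span of the first $h$ left singular vectors. List a $(\gamma ND/3)$-net of the ball of radius $ND$ in that span. The remaining third of the allowed error absorbs numerical rounding.
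\end{proof}

\begin{lemma}\label{lem:exact}
All maximizers of $\score(\cdot,C)$ can be listed in polynomial time.
\end{lemma}

\begin{proof}
Fix a maximizer $S$. For the analysis only, scale and number the points as in Lemma \ref{lem:margin}. Let $\xi=1/160$. For $1\le j\le m$, call a vector $z$ \emph{$j$-good} if $\|z-v(S)\|\le\xi j\sqrt\varphi$.

\emph{A good vector almost sorts the points.} Let $z$ be $j$-good, and put $\theta'=z/\|z\|$. As $\|v(S)\|\ge2m/3$, we have $\|\theta'-\theta\|\le3\xi j\sqrt\varphi/m$. Sorting by $\ip{x_i}{z}$ is the same as sorting by
$$p_i'=\ip{x_i}{\theta'}+1-\ip{\theta}{\theta'}=p_i+\ip{x_i-\theta}{\theta'-\theta}.$$
Put $d_i=|p_i-\tau|$. Lemma \ref{lem:margin} gives $\|x_i-\theta\|^2\le\varphi+2d_i$, whence
$$|p_i'-p_i|\le3\xi\frac jm(\varphi+d_i)\le3\xi(12j\kappa+d_i)\le\frac14\max(j\kappa,d_i).$$
So $p_i'\ge\tau-j\kappa/4$ on $S$, while $p_i'\le\tau-3j\kappa/4$ for $i\ge m+j$. Likewise $p_i'\le\tau+j\kappa/4$ outside $S$, while $p_i'\ge\tau+3j\kappa/4$ for $i\le m-j+1$. Consequently, in the order of decreasing $\ip{x_i}{z}$,
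\begin{equation}\label{eq:sandwich}
\{\text{first }m-j+1\text{ points}\}\subseteq S\subseteq\{\text{first }m+j-1\text{ points}\}.
\end{equation}
For $j=1$ this determines $S$.

\emph{Halving $j$.} In this order, let $x_*$ be the first point and let $T$ be the first $m-j$ points. Among the next $2j$ points (or all remaining ones, if fewer), let $J$ be those within $D=3r\sqrt\varphi$ of $x_*$. We have $x_*\in S$, and $S$ has diameter at most $2\sqrt\varphi\le D$. So \eqref{eq:sandwich} gives $T\subseteq S\subseteq T\cup J$, and
$$v(S)=v(T)+jx_*+\sum_{i\in S\cap J}(x_i-x_*).$$
Apply Lemma \ref{lem:cover} to the vectors $x_i-x_*$, $i\in J$, with $N=2j$ and $\gamma=\xi/12$. Since $D\le3\sqrt\varphi$, the error is at most $\xi j\sqrt\varphi/2$. We obtain a constant number of candidates for $v(S)$, one of which is $\lceil j/2\rceil$-good.

\emph{Starting.} The average of $\xi^{-2}$ independent uniform points of $S$ has expected squared distance at most $\xi^2\varphi$ from $\mu(S)$, as in \cite{IKI}. Hence $m$ times the average of some $\xi^{-2}$-tuple of points is $m$-good.

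\emph{The algorithm.} Try every $m$ and every $\xi^{-2}$-tuple of points of $C$. Start with $j=m$, and apply the halving step to all candidates until $j=1$. Then record the first $m$ points in the resulting order. Each search tree has constant degree and depth $\lceil\log_2m\rceil$, so it has polynomial size. A candidate influences its children only through the order it induces, so bit lengths do not accumulate.

Every maximizer is recorded. Comparing two squared scores involves only two square roots and can be done exactly. We keep the best recorded sets.
\end{proof}

\subsection{The clustering function}

\begin{proof}[Proof of Theorem \ref{thm:alg}]
If $X$ has fewer than $k$ distinct points, group equal points together and detach duplicates, in order of index, until there are $k$ clusters. The cost is zero, and contractions do nothing. Assume from now on that there are at least $k$ distinct points.

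A \emph{splitting sequence} $H$ starts from the partition $\{X\}$. In step $i=1,\dots,k-1$ it divides a current cluster $C_i$ into non-empty parts $S_i$ and $C_i\setminus S_i$. Let $\Gamma_H$ be the final partition, and define $f$ as in Lemma \ref{lem:convex} with
$$\Phi_X(H)=\big(\score(S_1,C_1),\dots,\score(S_{k-1},C_{k-1}),\,E(\Gamma_H)\big).$$
In every step, a maximizer makes a split of the highest available score, and this score is positive. By Lemma \ref{lem:exact}, all sequences with this property can be listed in polynomial time for fixed $k$. So $f$ is computable in polynomial time.

\emph{The axioms.} Clearly $f$ depends only on distances and is scale-invariant. The last entry of $\Phi$ makes $Q(f(X))$ independent of the order of the points, which implies Property \ref{ax:inv}(b). By Lemma \ref{lem:margin}, the two sides of an executed split of score $R$ are separated by a slab of width at least $2\kappa R\ge R/(6n)$. The output clusters thus have disjoint convex hulls, and a contraction leaves at least $k$ distinct points. Lemma \ref{lem:convex} now gives Property \ref{ax:cons}.

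\emph{The ratio for all $k$.} Let $D$ be the largest diameter of an output cluster, so that $Q(f(X))\le nD^2/2$. Before each step some cluster has diameter at least $D$, so every executed split has score at least $D/2$. Distinct output clusters are therefore at distance at least $D/(12n)$.

Take two points at distance $D$ from one cluster, and one point from each other cluster. Any $k$-partition puts two of these $k+1$ points together. Hence $\OPT\ge D^2/(288n^2)$, and the ratio is at most $144n^3$.

\emph{The ratio for $k=2$.} Let $\{G_1,G_2\}$ be optimal, with $|G_1|\le|G_2|$. Normalize so that $\mu(X)=0$ and $\|\mu(G_1)-\mu(G_2)\|=1$, and write $\OPT=\zeta^2$. Every partition costs at most $Q(\{X\})\le\zeta^2+|G_1|$. This is at most $577n\zeta^2$ unless
\begin{equation}\label{eq:small}
\zeta<\tfrac1{24}\sqrt{|G_1|/n}.
\end{equation}
We show that under \eqref{eq:small} every maximizer $S$ equals $G_1$ or $G_2$.

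We have $R\ge\|\mu(G_1)\|\ge1/2$, so all points of $S$ satisfy $\ip{x_i}{\theta}\ge R\tau\ge1/4$. One of the two gravity centers has non-positive inner product with $\theta$, and every point is within $\zeta<1/4$ of its own gravity center. So $S$ is contained in the other group, which we call $G$.

Suppose that $m<g=|G|$. The deviations from $\mu(G)$ sum to zero over $G$, so
$$\|\mu(S)-\mu(G)\|\le\frac{\min(m,g-m)}{m}\,\zeta\le\frac{2(g-m)}{g}\,\zeta .$$
On the other hand, the maximality of $S$ gives
$$\|\mu(S)\|-\|\mu(G)\|\ge R\Big(\frac{w(m)}m-\frac{w(g)}g\Big)\ge\frac{g-m}{12\sqrt{gn}} .$$
Together these yield $\zeta\ge\sqrt{g/n}/24$, contrary to \eqref{eq:small}. Hence $S=G$.
\end{proof}

\section{Examples}\label{sec:examples}

\paragraph{One outlier.}
Let $n\ge7$ be odd. Take $(n-1)/2$ copies of each of $(1,0)$ and $(-1,0)$, and the single point $(0,3)$. Here $R\ge3-3/n$. By Lemma \ref{lem:margin}, every point of a maximizer is at distance at least $R/2$ from $\mu(X)$, and only the outlier qualifies. So for $k=2$ the function of Theorem \ref{thm:alg} isolates the outlier and joins the two large groups. It pays $n-1$, while $\OPT\le10$.

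This is a violation of (R2). Theorem \ref{thm:reliable} shows that, unless $\mathrm{P}=\mathrm{NP}$, every efficient admissible $2$-clustering function violates (R1) or (R2) with $K=n^{\varepsilon}$ for infinitely many $n$.

\paragraph{Random coordinates.}
Fix $k$ and $\varepsilon,\gamma\in(0,1/4)$. Let $M$ be a normalized Gaussian matrix with $O(\varepsilon^{-2}\log(k/(\varepsilon\gamma)))$ rows. For each $X$, with probability at least $1-\gamma$, the map $M$ preserves the costs of all $k$-partitions within a factor $1+\varepsilon$ \cite[Theorem 1.3]{MMR}.

Let $f_M(X)$ be the exact $k$-means partition of $MX$, with ties broken by a fixed order. As $k$ and the dimension are fixed, this problem is solvable in polynomial time \cite{IKI}. By Lemma \ref{lem:convex}, $f_M$ has Property \ref{ax:cons} for every $M$. For a fixed $M$, however, it depends on coordinates and has no worst-case guarantee. Randomization therefore offers a way around Theorem \ref{thm:main}, provided that the same seed and coordinate system are used before and after the transformation.

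\section{Final Remarks}\label{sec:final}

Replacing Kleinberg's consistency by $\Gamma^{++}$-consistency reconciles the axioms with exact $k$-means, but the conflict returns once efficiency is required. For two clusters, this single axiom moves the best polynomial-time ratio from $1+\varepsilon$ to essentially $n$. Under the Exponential Time Hypothesis our bounds agree up to a polylogarithmic factor.

Three questions remain open. For $k\ge3$, we have only placed the optimal exponent between $1$ and $3$. We do not know whether the lower bound survives without Property \ref{ax:inv}(b), or when only factors $\lambda>0$ are allowed. Finally, our proof depends on contracting proper subsets of clusters. The weaker axiom of \cite{KK22}, which contracts only whole clusters, may still admit an efficient approximation scheme.

\end{document}
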